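# Photon Count Thresholds for Gaussian Modeling of Piecewise Smooth Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find how many photons per pixel are needed before a Poisson noised image becomes asymptotically equivalent, in the sense of Le Cam, to a Gaussian noised image. The scene is periodic, bounded away from zero and piecewise $C^2$, with edges of Hölder smoothness $\alpha>1$. Corners, junctions and arbitrarily faint edges are allowed, but cusps and tangent edges are not. The scene is recorded on an $n\times n$ grid through a smooth point spread function of pixel width, with order $n^\gamma$ photons per pixel, where $\gamma>0$. The critical exponent is $(5-2\alpha)/(2\alpha-1)$, truncated to $[0,1]$. The Le Cam distance tends to zero above this exponent and to one below it. Thus the threshold for $C^2$ edges is $n^{1/3}$ photons per pixel, whereas every pixel-by-pixel transformation fails for $\gamma<2$. For 3-dimensional (3D) scenes that are piecewise $C^3$ with separated $C^\alpha$ edge surfaces, the critical exponent is $(6-2\alpha)/(\alpha-1)$, truncated to $[0,2]$. We do not decide the critical case, and we do not claim that our transformations are fast to compute.

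**Keywords:** Asymptotic equivalence, Le Cam distance, photon-limited image, edges, 3-dimensional image

## 1 Introduction

A photon detector produces an array $\boldsymbol X=(X_p)$ of independent Poisson counts, indexed by the pixels $p$. Most of the theory of image smoothing concerns an array with additive Gaussian noise of constant variance. This paper asks when the two arrays carry the same information about an image with edges.

The question is central to multiscale Bayesian smoothing. Among natural exponential families in the mean parameterization, only the Poisson and the Gaussian have a multiscale likelihood factorization (Kolaczyk and Nowak, 2004). White and Ghosal (2011) built a Chinese restaurant process smoother for the first family, and Li and Ghosal (2014) built one for the second. The latter authors recommended their method for photon counts as well, since a Gaussian model should be adequate when the counts are large. They did not say how large. A central limit theorem for one pixel cannot answer this, because small errors accumulate over the image.

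Le Cam's distance (Le Cam and Yang, 2000) gives the question a precise meaning. If the distance is small, every procedure for one model has a counterpart for the other with nearly the same sampling distribution. Bayes risks then nearly agree for all priors and all bounded losses.

Nussbaum (1996) proved such an equivalence with Gaussian white noise for univariate densities of smoothness above $1/2$, and Brown and Zhang (1998) showed that this smoothness cannot be lowered. Grama and Nussbaum (1998) treated univariate Poisson regression. Brown et al. (2004) gave a multiscale construction based on the Haar system. Ray and Schmidt-Hieber (2018) found the order of the distance for smoothness up to one, and noted that higher dimensions call for other techniques. In imaging, Kulaitis et al. (2021) used univariate equivalence to study resolution, and Spitzer et al. (2026) compared mean squared errors of particular Poisson and Gaussian reconstructions.

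For an array of $n^d$ pixels with $n^\gamma$ photons each, the randomized root transformation of Brown et al. (2004), a relative of that of Anscombe (1948), gives equivalence when $\gamma>d$. We know of no published result that lowers this exponent for piecewise smooth images of the kind studied by Korostelev and Tsybakov (1993), Donoho (1999) and Candès and Donoho (2004).

We determine the exact exponent for such images under the assumptions stated in the abstract. It equals $1/3$ for 2-dimensional (2D) images with $C^2$ edges. For $C^{5/2}$ edges, every positive exponent is enough. The locations of the edges, the intensities between them and the sizes of the jumps are all unknown, and a jump may fade to zero along an edge.

Section 2 sets up the models, gives a bound that holds for arbitrary classes of images, and states the 2D results. Section 3 treats 3D images. The proofs, followed by three supporting lemmas, are in the Appendix.

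## 2 Poisson and Gaussian models for 2D images

Let $n$ be a power of two and let the pixels be $p\in\{1,\dots,n\}^d$. We keep $d\in\{2,3\}$ in the notation for later use. A scene is a function $f$ on the torus $(\mathbb R/\mathbb Z)^d$. Its image $\boldsymbol\mu$ is given by

$$
\mu_p=\int\kappa(u)\,f\Big(\frac{p+u}{n}\Big)\,du, \tag{1}
$$

where the point spread function $\kappa$ is a fixed $C^\infty$ probability density supported in the unit ball. For an exposure $\lambda=n^\gamma$ with $\gamma>0$, the two models consist of independent observations

$$
X_p\sim\mathrm{Poisson}(\lambda\mu_p),\qquad Y_p\sim N\big(2\sqrt{\lambda\mu_p},\,1\big). \tag{2}
$$

After rescaling, the second is the model of Li and Ghosal (2014) with means $\sqrt{\mu_p}$ and variance $1/(4\lambda)$.

Let $P_{\boldsymbol\mu}$ and $G_{\boldsymbol\mu}$ be the laws of $\boldsymbol X$ and $\boldsymbol Y$. The Le Cam distance over a class $\mathcal M$ of images is

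$$
\Delta(\mathcal M)=\max\Big\{\inf_{\mathsf T}\sup_{\boldsymbol\mu\in\mathcal M}\|\mathsf TP_{\boldsymbol\mu}-G_{\boldsymbol\mu}\|_{\rm TV},\ \inf_{\mathsf T}\sup_{\boldsymbol\mu\in\mathcal M}\|\mathsf TG_{\boldsymbol\mu}-P_{\boldsymbol\mu}\|_{\rm TV}\Big\}.
$$

Here $\mathsf T$ ranges over Markov kernels, and total variation takes values in $[0,1]$.

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or on the image, and $\lessapprox$ if a power of $\log n$ is also allowed. All bounds are for large $n$. The Euclidean norm of an array is $\|\cdot\|$, and $\|\cdot\|_Q$ is the same norm restricted to a set $Q$ of pixels.

### 2.1 The class of images

Fix $\alpha>1$ and a sufficiently large constant $B$. We write $\|\theta\|_{C^\alpha}\le B$ if the derivatives of $\theta$ of order at most $j=\lceil\alpha\rceil-1$ are bounded by $B$, and those of order $j$ are $(\alpha-j)$-Hölder with constant $B$.

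Consider scenes $f$ with values in $[1/B,B]$ for which there are a closed edge set $\Gamma$ and a set $V$ of at most $B$ vertices with the following properties.

**(A1)** Outside $\Gamma$, the function $f$ is $C^d$ and its derivatives up to order $d$ are bounded by $B$.

**(A2)** Let $z\in\Gamma\setminus V$. In the ball around $z$ of radius $\min\{1,\operatorname{dist}(z,V)\}/B$, the set $\Gamma$ coincides with a graph $y=\theta(x)$ in orthonormal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ centered at $z$. Here $\theta(0)=0$, $\nabla\theta(0)=0$ and $\|\theta\|_{C^\alpha}\le B$.

For $d=2$, let $\mathcal M_2(\alpha)$ be the set of images (1) of these scenes. The conditions allow finitely many $C^\alpha$ arcs that meet at positive angles. Examples are partitions into polygons with a $C^2$ intensity on each, and phantoms made of transversally overlapping ellipses on a positive background. No lower bound is placed on the jumps.

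### 2.2 Transformation of the data

Our transformation uses part of the exposure to choose a pilot image $\boldsymbol\nu$. It then converts another part by a kernel that would be exact if $\boldsymbol\nu$ were the truth. This scheme applies to any class $\mathcal M$ of arrays with entries in $[1/B,B]$.

Let $\mathscr P$ be a collection of $n^{O(1)}$ orthogonal projections on the space of arrays. Let $\mathcal N(A,\eta)$ be the Euclidean covering number of a set $A$, and put

$$
s(\Pi)^2=\inf_{\eta>0}\Big\{\eta^2+\frac{\log\{n\,\mathcal N(\Pi\mathcal M,\eta)\}}{\lambda}\Big\}.
$$

We call $\boldsymbol\mu,\boldsymbol\nu\in\mathcal M$ *close* if

$$
\|\Pi(\boldsymbol\mu-\boldsymbol\nu)\|\le s(\Pi)\log^2n\quad\text{for all }\Pi\in\mathscr P. \tag{3}
$$

By Lemma 1, either model yields a pilot that is close to the truth with high probability.

A matrix $R$ indexed by a set $Q$ of pixels is *admissible* if it is positive definite with diagonal entries at most one. For an array $v$, let $\|v\|_R^2=v_Q'R^{-1}v_Q$. Note that $\max_{p\in Q}|v_p|\le\|v\|_R$.

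**Theorem 1.** *Let $K\ge2$ be an integer and $r>0$, both possibly depending on $n$. Suppose that for each $\boldsymbol\nu\in\mathcal M$ there are a partition of the pixels into blocks $Q$ and admissible matrices $R_Q$ such that every $\boldsymbol\mu$ close to $\boldsymbol\nu$ satisfies*

$$
\max_Q\lambda\|\boldsymbol\mu-\boldsymbol\nu\|_Q^2\le K,\qquad \sum_Q\|\boldsymbol\mu-\boldsymbol\nu\|_{R_Q}^2\le r^2.
$$

*Then $\Delta(\mathcal M)\lesssim K(r\log n+n^{-1})$. In particular, every class $\mathcal M$ with entries in $[1/B,B]$ satisfies*

$$
\Delta(\mathcal M)\lessapprox s(I)+n^{-1}. \tag{4}
$$

For example, consider the images in which at most $J\ge1$ parent-child groups of the multiscale tree are not completely tied. Then $s(I)^2\lessap\!prox J/\lambda$, so equivalence holds once $\lambda$ exceeds $J$ by a fixed power of $\log n$. For smooth edges we do better than (4) by choosing matrices $R_Q$ with strong correlation along the edges of the pilot.

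Localization by a pilot and coupling of likelihood ratios follow Nussbaum (1996). The coupling itself is given by Lemma 2. Its proof adapts the Gaussian interpolation of Otto and Villani (2000) and the treatment of discrete variables by Bonis (2020); see also Fang and Koike (2023).

### 2.3 Asymptotic properties

Define

$$
\gamma_2(\alpha)=\begin{cases}1,&1<\alpha\le3/2,\\[2pt] \dfrac{5-2\alpha}{2\alpha-1},&3/2\le\alpha\le5/2,\\[6pt] 0,&\alpha\ge5/2.\end{cases}
$$

**Theorem 2.** *Let $\lambda=n^\gamma$ with $\gamma>0$.*

*(a) If $\gamma>\gamma_2(\alpha)$, then $\Delta(\mathcal M_2(\alpha))\lesssim n^{-c}$ for some $c>0$.*

*(b) If $\gamma<\gamma_2(\alpha)$, then $\Delta(\mathcal M_2(\alpha))\to1$. Both terms in the definition of $\Delta$ tend to one.*

The exponent has a simple interpretation. A stretch of edge $L$ pixels long can be located to within $(\lambda L)^{-1/2}$ pixels, and the statistic that locates it has skewness of the same order. The edge is free to move by that amount when $n(L/n)^\alpha\asymp(\lambda L)^{-1/2}$. The squared skewnesses of the $n/L$ stretches add up to $n/(\lambda L^2)$, which tends to zero exactly above the threshold. The main work is to show that nothing else in the image, including an edge too faint to detect, requires more photons.

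Under (a), any Gaussian method can be applied to the transformed counts, and the law of its output changes by $O(n^{-c})$ in total variation. This includes the smoother of Li and Ghosal (2014), with its estimated parameters and cycle spinning.

The next result shows that both the pooling of pixels and the blur in (1) are essential.

**Theorem 3.** *Let $d=2$.*

*(a) Suppose $0<\gamma<d$, and let $\mathsf T$ be any sequence of kernels that transform the pixels separately and independently. Then the maximum of $\|\mathsf TP_{\boldsymbol\mu}-G_{\boldsymbol\mu}\|_{\rm TV}$ over the two constant images $1$ and $1+\lambda^{-1/2}$ tends to one.*

*(b) If (1) is replaced by point sampling, $\mu_p=f(p/n)$, then Theorem 2 holds with threshold $d-1$ for every $\alpha>1$.*

## 3 Extension to 3D images

For $d=3$, let $\mathcal M_3(\alpha)$ be defined by (1), (A1) and (A2), with $V$ empty. The edges are then separated $C^\alpha$ surfaces without creases, and the intensity is $C^3$ between them. Put

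$$
\gamma_3(\alpha)=\begin{cases}2,&1<\alpha\le2,\\[2pt] \dfrac{6-2\alpha}{\alpha-1},&2\le\alpha\le3,\\[6pt] 0,&\alpha\ge3.\end{cases}
$$

**Theorem 4.** *Theorem 2 holds with $\mathcal M_3(\alpha)$ and $\gamma_3(\alpha)$ in place of $\mathcal M_2(\alpha)$ and $\gamma_2(\alpha)$. Theorem 3 holds for these scenes with $d=3$.*

For $C^2$ edges, the extra dimension raises the threshold from $n^{1/3}$ to $n^2$ photons per pixel. The proof changes in one place. In 2D, a wrongly oriented faint edge is controlled by the data near its own block. In 3D, we must follow the surface over a much larger region.

## Appendix

Lemmas 1–3 are stated and proved at the end. For positive weights $m_p$ we write $\|u\|_m^2=\sum_pm_pu_p^2$. For a random variable, $\|\cdot\|_2$ and $\|\cdot\|_4$ are the usual moment norms. If $\bar X_p$ are independent centered Poisson variables with variances $m_p$, then $\mathrm E(u'\bar X)^4=3\|u\|_m^4+\sum_pm_pu_p^4$. Hence

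$$
\|u'\bar X\|_4\lesssim\|u\|_m+\max_p|u_p|. \tag{5}
$$

### Proof of Theorem 1

By sufficiency, each model is equivalent to $K$ independent copies of itself with exposure $\lambda/K$. We call these copies frames. We first convert one frame, given a pilot $\boldsymbol\nu$ close to $\boldsymbol\mu$.

On a block $Q$, put

$$
m_p=\lambda\nu_p/K,\qquad u_p=\mu_p/\nu_p-1,\qquad \tilde u_p=2\big(\sqrt{1+u_p}-1\big).
$$

The $u_p$ lie in a fixed compact subset of $(-1,\infty)$, and $\|u\|_m\lesssim1$.

Under $\boldsymbol\nu$, let $\bar X$ be the centered counts of the Poisson frame. For the Gaussian frame, let $W_p=\sqrt{m_p}\,(Y_p-2\sqrt{m_p})\sim N(0,m_p)$. Couple $\bar X$ and $W$ by Lemma 2, using the admissible matrix with entries $(R_Q)_{pq}/(B^2\nu_p\nu_q)$. This coupling does not depend on $\boldsymbol\mu$.

The likelihood ratios of $\boldsymbol\mu$ to $\boldsymbol\nu$ on the block satisfy

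$$
\log\Lambda_Q=\sum_p\bar X_p\log(1+u_p)+\sum_pm_p\{\log(1+u_p)-u_p\},\qquad
\log\tilde\Lambda_Q=\tilde u'W-\tfrac12\|\tilde u\|_m^2 .
$$

Both $\log(1+u_p)$ and $\tilde u_p$ equal $u_p+O(u_p^2)$, and $\log(1+u_p)-u_p+\tilde u_p^2/2=O(|u_p|^3)$. By (5) and Lemma 2,

$$
\|\log(\Lambda_Q/\tilde\Lambda_Q)\|_4\lesssim\|u'(\bar X-W)\|_4+\max_{p\in Q}|u_p|\lesssim\|\boldsymbol\mu-\boldsymbol\nu\|_{R_Q}\log n .
$$

The moments $\mathrm E\Lambda_Q^2=\exp\|u\|_m^2$ and $\mathrm E\tilde\Lambda_Q^2=\exp\|\tilde u\|_m^2$ are bounded. Since $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$, the Cauchy–Schwarz inequality gives

$$
\mathrm E\big(\Lambda_Q^{1/2}-\tilde\Lambda_Q^{1/2}\big)^2\lesssim\|\boldsymbol\mu-\boldsymbol\nu\|_{R_Q}^2\log^2n .
$$

Couple different blocks independently. The affinities $\mathrm E(\Lambda_Q\tilde\Lambda_Q)^{1/2}$ then multiply, so the displayed bounds add. The likelihood ratios $\Lambda,\tilde\Lambda$ of the whole frames therefore satisfy $\mathrm E|\Lambda-\tilde\Lambda|\lesssim r\log n$.

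Use the conditional law of $W$ given $\bar X$ as the kernel. Under $\boldsymbol\mu$, its output has likelihood ratio $\mathrm E(\Lambda\mid W)$ with respect to the Gaussian law at $\boldsymbol\nu$. Its total variation error is thus at most $\mathrm E|\Lambda-\tilde\Lambda|$. The other conditional law gives the reverse conversion.

Now convert the frames one at a time. At each step, at least half of the other $K-1$ frames are of the same type, and these have total exposure at least $\lambda/4$. Lemma 1 gives a pilot that is independent of the current frame and is close to $\boldsymbol\mu$ with probability at least $1-n^{-1}$. Summing the $K$ errors proves the first assertion.

For (4), let $\mathscr P$ consist of the identity and the projections onto single pixels. The latter have $s(\Pi)^2\lessapprox1/\lambda$. Take single pixels as blocks and $R_Q=1$. Then $K\lessapprox1$ and $r=s(I)\log^2n$ satisfy the hypotheses. □

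### Proof of Theorem 2 and of its 3D version

Put $k=d-1$. We measure lengths in pixels from now on, so derivatives of a scene of order $j\le d$ are $O(n^{-j})$ away from its edges. Let

$$
H(\ell)=n(\ell/n)^\alpha .
$$

We use two consequences of the assumptions.

First, the number of dyadic cubes of side $\ell$ within $O(\ell)$ of $\Gamma$ is $O((n/\ell)^k)$. Indeed, the part of $\Gamma$ at distance of order $t\ge\ell$ from $V$ is covered by $O(1)$ graph patches of size $O(t)$. It contributes $O((t/\ell)^k)$ cubes, and we sum over dyadic $t$. If $V$ is empty, $O(1)$ patches cover all of $\Gamma$.

Second, let $z\in\Gamma$, and let $\ell$ be at most a small multiple of the radius in (A2). In the ball of radius $\ell$ around $z$, away from $\Gamma$,

$$
f=P_++(P_--P_+)\,\mathbb 1\{y\le\theta(x)\}+O\big((\ell/n)^d\big), \tag{6}
$$

where $P_\pm$ are the one-sided Taylor polynomials of degree $d-1$ at $z$. This follows by integrating derivatives along paths of length $O(\ell)$ on each side of the graph.

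**Step 1: scales for part (a).** After enlarging $B$, we may assume $\alpha\le(k+4)/2$, since the threshold is zero from that value on. Let $b$ be a power of two with $b^{3d}\asymp\max\{1,n^{2d}/\lambda\}$. Then

$$
(n/b)^d/\lambda\lesssim(n^d/\lambda^2)^{1/3}. \tag{7}
$$

If $\gamma>k$, put $L=1$.

If $\gamma_d(\alpha)<\gamma\le k$, then $2\alpha-2>k$. In this case let $L$ be a power of two with $L^{2\alpha+k}\asymp n^{2\alpha-2}/\lambda$. Then $L\to\infty$ and

$$
H(L)^2\asymp\frac1{\lambda L^k},\qquad
D:=\frac{n^k}{\lambda L^{2k}}\asymp n^{\{k(k+4-2\alpha)-(2\alpha-k)\gamma\}/(2\alpha+k)}. \tag{8}
$$

Both $D$ and $L^2/n$ are $O(n^{-c})$ for some $c>0$. We may take $L\le b$, because $(n/L)^{2\alpha+k}\asymp n^{d+1}\lambda$, $(n/b)^{3d}\asymp n^d\lambda$ and $2\alpha+k\le3d$.

In this second case, the slope of an edge within $O(L)$ of a point of tangency satisfies

$$
|\nabla\theta|\lesssim(L/n)^{\min(\alpha,2)-1}\lesssim1/L. \tag{9}
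$$

The last inequality follows from $H(L)\lesssim1$ if $\alpha\le2$, and from $L^2\le n$ otherwise.

**Step 2: accuracy of the pilot.** Let $C_1$ be a large constant. Call a dyadic cube of side $\ell$ *simple* for $f$ if one of the following holds:

- $\ell=1$;
- $\ell\le b$ and the cube is at distance at least $2$ from $\Gamma$;
- $\ell\le L$ and the cube is at distance at least $C_1\ell$ from $V$.

On a simple cube, $\boldsymbol\mu$ is within squared distance $O(1/\lambda)$ of a member of a fixed list of $n^{O(1)}$ arrays. For a single pixel, this follows by rounding. Away from edges, a Taylor polynomial has squared error $O(\ell^d(\ell/n)^{2d})=O(1/\lambda)$. Near an edge, use (6) and replace $\theta$ by its Taylor polynomial. The latter replacement changes $O(\ell^k)$ pixels by $O(H(\ell))$ each, which costs $O(1/\lambda)$ by (8). Finally, round the coefficients and the coordinate system, which involve boundedly many parameters, to a sufficiently high power of $1/n$.

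Split cubes until they become simple. A cube of side $L$ produces $O(\log n)$ simple cubes, since only $O(1)$ cubes at each scale are near a vertex. The whole image produces $O((n/b)^d+(n/L)^k+\log n)$ simple cubes. Each cube, together with its approximating array, takes $O(\log n)$ bits to specify.

Let $\mathscr P$ contain the identity and the restrictions to dyadic cubes of side $L$. For every rectangular box $S$ of diameter at most $n/4$, in any orientation, also include the projection $\Pi_S$ onto polynomials of degree less than $d$ on the pixels of $S$. A box is an intersection of $2d$ half-spaces, so only $n^{O(1)}$ pixel sets occur. Each $\Pi_S$ has bounded rank.

If $\boldsymbol\mu$ and $\boldsymbol\nu$ are close, these entropy bounds, (3) and (7) show that $h=\boldsymbol\mu-\boldsymbol\nu$ satisfies

$$
\|h\|_Q^2\lessapprox\frac1\lambda,\qquad
\|\Pi_Sh\|^2\lessapprox\frac1\lambda,\qquad
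\|h\|^2\lessapprox\frac{(n/L)^k}{\lambda}+\Big(\frac{n^d}{\lambda^2}\Big)^{1/3} \tag{10}
$$

for all dyadic cubes $Q$ of side $L$ and all boxes $S$.

We apply Theorem 1 with these cubes as blocks and $K\lessapprox1$. If $\gamma>k$, take $R_Q=1$. The last bound in (10) is then $O(n^{-c})$ because $d\le2k$, and (a) follows. In Steps 3–6 we assume $\gamma\le k$.

**Step 3: the matrices $R_Q$.** Fix a scene $g$ with image $\boldsymbol\nu$, and let $f$ be a scene with image $\boldsymbol\mu$. Subscripts distinguish their edge and vertex sets.

For a block $Q$, take a point of $\Gamma_g$ nearest to the center of $Q$, and let $T$ be the tangent hyperplane there. If this point is a vertex, or if $\Gamma_g$ is empty, choose $T$ arbitrarily. Write $\omega_T$ for the component of $\omega\in\mathbb R^d$ parallel to $T$.

Let $M=n^\zeta$, where $\zeta>0$ will be small. On the frequency torus $\mathbb R^d/2\pi\mathbb Z^d$, with total measure one, define

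$$
\Omega_0=\{|\omega|\le M/L\}\bmod2\pi,\qquad
\Omega_\ell=\{|\omega|\le M,\ |\omega_T|\le M/\ell\}\bmod2\pi
$$

for $\ell=1,2,4,\dots,L$. Then $\Omega_0\subset\Omega_L\subset\dots\subset\Omega_1$, and $\Omega_1$ is the whole torus. Their measures satisfy $|\Omega_0|\lesssim M^dL^{-d}$ and $|\Omega_\ell|\lesssim M^d\ell^{-k}$.

Let $w$ be the average of the uniform densities on these $O(\log n)$ sets, and put

$$
(R_Q)_{pq}=\int e^{i\omega\cdot(p-q)}w(\omega)\,d\omega .
$$

This matrix is admissible and depends only on the pilot. For every finitely supported array $v$ on $\mathbb Z^d$, we have $\|v\|_{R_Q}^2\le\int|\hat v|^2/w$. Indeed, for $t$ supported in $Q$, Parseval's identity and the Cauchy–Schwarz inequality give $(t'v)^2\le(t'R_Qt)\int|\hat v|^2/w$.

Choose a smooth cutoff $0\le\chi\le1$ that equals one on $Q$, is supported in the concentric cube $3Q$, and has derivatives of order $j$ of size $O(L^{-j})$. Let $e_\ell$ be the integral of $|\widehat{\chi h}|^2$ outside $\Omega_\ell$. Decomposing the frequency torus gives

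$$
M^{-d}\|h\|_{R_Q}^2\lessapprox L^{-d}\|\chi h\|^2+L^{-k}e_0+\sum_{\ell=2,4,\dots,L}\ell^{-k}e_\ell . \tag{11}
$$

Call a smooth function $F$ on $3Q$ *$\ell$-regular* if each derivative involving $j$ differentiations parallel to $T$, and any fixed number normal to $T$, is $O(\ell^{-j})$. For such $F$ and every $A$, integration by parts bounds the continuous Fourier transform of $\chi F$ by

$$
C_AL^d(1+\ell|\omega_T|+|\omega|)^{-A}.
$$

If a frequency lies outside $\Omega_\ell$, all its translates by $2\pi\mathbb Z^d$ satisfy $\ell|\omega_T|+|\omega|\ge M$. By Poisson summation with $A$ large, the sampled array $\chi F$ has energy $O(n^{-10})$ outside $\Omega_\ell$. In the same way, $\chi$ times a blurred Taylor polynomial has energy $O(n^{-10})$ outside $\Omega_0$.

**Step 4: the contribution of one block.** Only $O(1)$ blocks are within $C_1L$ of $V_f\cup V_g$. By (10) and (11), each has $M^{-d}\|h\|_{R_Q}^2\lessapprox1/\lambda$. We set these blocks aside.

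Say that an edge is *near* $Q$ if it comes within $5L$ of the center of $Q$. Put $\varepsilon=L^d(L/n)^{2d}$, and note that $n^{-10}\le\varepsilon$. If no edge of $f$ or $g$ is near $Q$, then $h$ is a polynomial on $3Q$ up to squared error $O(\varepsilon)$. Hence

$$
M^{-d}\|h\|_{R_Q}^2\lessapprox L^{-d}\|\chi h\|^2+\varepsilon. \tag{12}
$$

Suppose that $\Gamma_f$ is near $Q$, and expand $f$ by (6) at its point $z$ nearest to the center. Put $P=P_--P_+$, and let $F$ be the blur of $P\,\mathbb 1\{y\le\theta(x)\}$ by $\kappa$. Let $\varphi$ be the sine of the angle between $T$ and the tangent hyperplane $\{y=0\}$. For a sufficiently large constant $C$, define

$$
a=\sup\{|P(x,y)|:\ |x|\le CL,\ |y|\le C\varphi L\}.
$$

Let $C_2$ be a further large constant. We approximate $F$ by an $\ell$-regular function in one of two ways. Both use a smooth kernel on $\mathbb R^k$, supported in the unit ball, that reproduces polynomials of degree at most two.

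*Case $\varphi\ell\le C_2$.* Smooth $\theta$ at scale $\ell$ to obtain $\theta_\ell$. Since $\alpha\le3$, we have $|\theta-\theta_\ell|\lesssim H(\ell)$. By (9), derivatives of $\theta_\ell$ of order $j\ge1$ are $O(\ell^{1-j}/L)=O(\ell^{-j})$. Replacing $\theta$ by $\theta_\ell$ turns $F$ into

$$
F_\ell(x,y)=\int_{\mathbb R^k}\int_{-\infty}^{\theta_\ell(x+u)-y}\kappa(u,t)\,P(x+u,y+t)\,dt\,du .
$$

Each $x$-derivative of $F_\ell$ gains a factor $1/\ell$, and each $y$-derivative costs a constant. A unit vector parallel to $T$ has $y$-component at most $\varphi\le C_2/\ell$, so $F_\ell$ is $\ell$-regular. The two functions differ by $O(H(\ell))$ on $O(L^k)$ pixels. Thus $\|\chi(F-F_\ell)\|^2\lesssim L^kH(\ell)^2$.

*Case $\varphi\ell>C_2$.* Let $F_\ell$ be $F$ smoothed at scale $\ell$ in the directions parallel to $T$. All derivatives of $F$ are bounded, so $F_\ell$ is $\ell$-regular. A displacement of length $\ell$ along $T$ changes $y-\theta(x)$ by $O(\varphi\ell)$. Since polynomials are reproduced, $F_\ell=F$ except within $O(\varphi\ell)$ of the edge. This exceptional region contains $O(L^k\varphi\ell)$ pixels of $3Q$, and both functions are $O(a)$ there. Thus $\|\chi(F-F_\ell)\|^2\lesssim a^2L^k\varphi\ell$.

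If $\Gamma_g$ is near $Q$, the first case applies to it with angle zero. Therefore, for every block near an edge of either scene,

$$
e_\ell\lesssim\varepsilon+L^kH(\ell)^2+a^2L^k\varphi\ell\,\mathbb 1\{\varphi\ell>C_2\},
$$

where the last term is absent if $\Gamma_f$ is not near $Q$.

We also have $e_0\le\|\chi h\|^2\lessapprox1/\lambda$. Since $2\alpha\ge k$, we have $(L/\ell)^kH(\ell)^2\le H(L)^2$. Inserting these bounds and (8) into (11) gives

$$
M^{-d}\|h\|_{R_Q}^2\lessapprox\frac1{\lambda L^k}+\varepsilon+a^2(\varphi L)^k\,\mathbb 1\{\varphi L>C_2\}. \tag{13}
$$

**Step 5: a wrongly oriented edge is faint.** Suppose $\varphi L>C_2$. For a small constant $c_1$, put

$$
\ell=L\quad(d=2),\qquad \ell=\min\{c_1\varphi n,\ b\}\quad(d=3).
$$

If $C_2\ge1/c_1$, then $\ell\ge L$, because $L^2\le n$ and $L\le b$. We claim that

$$
a^2\lessapprox\frac1{\lambda\varphi\ell^d}+(\ell/n)^{2d}. \tag{14}
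$$

By choosing $c_1$ small and $C_2$ large, we can make $(\ell/n)^{\min(\alpha,2)-1}$ an arbitrarily small multiple of $\varphi$. For $d=2$ this follows from (9). For $d=3$ it follows from the choice of $\ell$, as $\alpha>2$ in the present case.

Consequently, in the ball of radius $2\ell$ around $z$, the edge $\Gamma_f$ stays within $\varphi\ell/100$ of $\{y=0\}$. If $\Gamma_g$ meets this ball, the point used to define $T$ is within $O(\ell)$ of $z$. Then (A2) shows that the part of $\Gamma_g$ in the ball stays within $\varphi\ell/100$ of $T$. The graph patches are large enough for this, because the block is far from the vertices when $d=2$ and there are no vertices when $d=3$.

On $\{y=0\}$, the signed distance to $T$ is affine with gradient of length $\varphi$. So some point $(x_0,0)$ with $|x_0|=\ell$ is at distance at least $\varphi\ell$ from $T$. Consider the box centered there, with half-sides $\ell/10$ in the $x$-directions and $\varphi\ell/10$ in the $y$-direction. Its unit neighborhood avoids $\Gamma_g$. Let $S_+$ and $S_-$ be its top and bottom thirds. Their unit neighborhoods lie on opposite sides of $\Gamma_f$.

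On the unit neighborhood of the whole box, $g$ is within $O((\ell/n)^d)$ of one polynomial $P_g$ of degree less than $d$. On $S_\pm$, the array $h$ is therefore within $O((\ell/n)^d)$ of the blur of $P_\pm-P_g$. Each of $S_\pm$ contains order $\varphi\ell^d$ pixels. By the second bound in (10), the mean square of this blurred polynomial over the pixels of $S_\pm$ is $\lessapprox$ the right side of (14).

We now use three facts about a polynomial of bounded degree on a box whose sides all exceed a large constant.

- Its supremum is at most a constant times its root mean square over the pixels. Indeed, its absolute value exceeds half the supremum on a sub-box of proportional sides.
- Its supremum on a fixed dilate of the box is at most a constant times its supremum on the box.
- Undoing the blur increases the supremum by at most a constant factor, because on such polynomials the inverse of the blur is a fixed differential operator.

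A fixed dilate of either $S_\pm$ contains the region that defines $a$. Writing $P=(P_--P_g)-(P_+-P_g)$ proves (14).

For $d=2$, (14) gives

$$
n\varphi a^2\lessapprox D+L^4/n^3.
$$

For $d=3$, use $\varphi\ge1/L$ and $b^9\asymp n^6/\lambda$ to get

$$
n^2\varphi^2a^2\lessapprox\frac1{\lambda n\varphi^2}+\frac{n^2}{\lambda b^3}+n^2(b/n)^6\lesssim\lambda^{-2/3}.
$$

In both dimensions, $n^k\varphi^ka^2\lesssim n^{-c}$ for some $c>0$, uniformly over the blocks with $\varphi L>C_2$.

**Step 6: summation.** There are $O((n/L)^k)$ blocks near an edge, and the supports of the cutoffs have bounded overlap. By (10) and the inequalities $4k/3\le d\le2k$,

$$
L^{-d}\|h\|^2\lessapprox D+D^{2/3}.
$$

Adding (12), (13) and the contributions of the blocks near vertices gives

$$
\sum_Q\|h\|_{R_Q}^2\lessapprox M^d\big\{\lambda^{-1}+D+D^{2/3}+(L^2/n)^d+n^{-c}\big\}.
$$

Each term in braces is bounded by a negative power of $n$ that does not depend on $\zeta$. Taking $\zeta$ small and applying Theorem 1 proves (a).

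**Step 7: part (b).** Let $L\ge16$ be a power of two with

$$
L\asymp\max\big\{1,\ (n^{2\alpha-2}/\lambda)^{1/(2\alpha+k)}\big\}.
$$

Put $\delta=c(\lambda L^k)^{-1/2}$ with $c$ small. Then $\delta\to0$, and $\delta$ is at most a small multiple of $H(L)$.

Start with the scene that equals $2$ on a horizontal slab of thickness $n/2$ and equals $1$ elsewhere. Choose the height of its upper face so that, for one layer of pixels, the vertical marginal density of $\kappa$ is positive at the offset of the face.

Divide that face into $J=(n/L)^k$ cubes of side $L$. Over any subset of these cubes, raise the face by a smooth bump of height $\delta$. The bump is a rescaled fixed function, supported on the middle half of the cube and flat on the middle quarter. All $2^J$ scenes satisfy (A1) and (A2).

Different bumps affect disjoint sets of $O(L^k)$ pixels, which are translates of one another. The relative increases $u_p$ satisfy $0\le u_p\lesssim\delta$, with $u_p\gtrsim\delta$ on order $L^k$ pixels. The baseline means are $m_p\asymp\lambda$. Hence $\|u\|_m\lesssim1$ and $\tau=\sum_pm_pu_p^3\gtrsim\delta$. It follows that

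$$
J\tau^2\gtrsim\frac{n^k}{\lambda L^{2k}}
\asymp\min\Big\{n^{k-\gamma},\ n^{\{k(k+4-2\alpha)-(2\alpha-k)\gamma\}/(2\alpha+k)}\Big\}.
$$

This tends to infinity when $\gamma<\gamma_d(\alpha)$, and Lemma 3 proves (b). □

### Proof of Theorem 3 and of its 3D version

(a) Suppose that, along a subsequence, the total variation error is at most $1-c$ at both constant images, with $c>0$. The two Hellinger affinities are then at least $c$. Each is a product over the pixels of factors in $[0,1]$.

At any image with entries in $\{1,1+\lambda^{-1/2}\}$, the affinity is therefore at least $c^2$, and the error is at most $(1-c^4)^{1/2}$. This contradicts Lemma 3 with $J=n^d$ and $\tau=\lambda^{-1/2}$.

(b) For $\gamma>d-1$, the argument in Step 2 has $L=1$. It uses only single pixels and cubes that avoid the edges, so it also applies to point sampling.

For $\gamma<d-1$, take a slab of intensity $1+\lambda^{-1/2}$ on a background of intensity $1$, with one face passing through a layer of sampling points. Arbitrarily small smooth bumps of either sign put each of these $n^{d-1}$ points inside or outside the slab at will. Apply Lemma 3 with $J=n^{d-1}$ and $\tau=\lambda^{-1/2}$.

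Together with the preceding proof, this also establishes Theorem 4. □

### Lemmas

**Lemma 1.** *In the setting of Section 2.2, suppose that either model in (2) is observed with exposure $\lambda'\in[\lambda/4,\lambda]$. There is an estimator taking finitely many values in $\mathcal M$ that is close to $\boldsymbol\mu$ with probability at least $1-n^{-1}$, for every $\boldsymbol\mu\in\mathcal M$.*

**Lemma 2.** *Let $\bar X_p$, $p\in Q$, be independent centered Poisson variables with variances $m_p>0$, and let $R$ be admissible. There is a coupling with independent $W_p\sim N(0,m_p)$ such that, for all $v$,*

$$
\|v'(\bar X-W)\|_4\le C\|v\|_R\log\Big(2+\sum_pm_p\Big),
$$

*where $C$ is an absolute constant.*

**Lemma 3.** *Consider $J$ disjoint groups of pixels. In each group, the vector of Poisson means may be chosen freely to be either $(m_p)$ or $(m_p(1+u_p))$, and all other means are fixed. Suppose $0\le u_p\le1$ and $\|u\|_m\le C_0$, and put $\tau=\sum_pm_pu_p^3$. Then both terms in the definition of $\Delta$ are at least $1-C/(\tau\sqrt J)$, where $C$ depends only on $C_0$.*

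**Proof of Lemma 1.** Put $\tilde\mu_p=X_p/\lambda'$ in the Poisson model and $\tilde\mu_p=(Y_p^2-1)/(4\lambda')$ in the Gaussian model. The variables $\sqrt\lambda(\tilde\mu_p-\mu_p)$ are independent and centered, with uniformly exponential tails. Truncating them at $C\log n$ changes none of them with probability at least $1-n^{-2}$, and moves each mean by at most $n^{-d}$.

For each $\Pi\in\mathscr P$, choose $\eta$ attaining $s(\Pi)^2$ within a factor two. Take a minimal $\eta$-net of $\Pi\mathcal M$ in the range of $\Pi$. Consider the unit vectors $v$ in the directions of differences of net points. Hoeffding's inequality and a union bound show that, with probability at least $1-n^{-1}$,

$$
|v'(\tilde{\boldsymbol\mu}-\boldsymbol\mu)|\le Cs(\Pi)\log n
$$

for all $\Pi$ and all these $v$.

Fix a finite $\lambda^{-1/2}$-net of $\mathcal M$ contained in $\mathcal M$. Let $\boldsymbol\nu$ be its first member that satisfies the same inequalities with $2C$ in place of $C$, or its first member if none does. On the event above, the member nearest to $\boldsymbol\mu$ qualifies, since $s(\Pi)\ge\lambda^{-1/2}$.

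On that event, take $v$ along the difference of the net points nearest to $\Pi\boldsymbol\mu$ and $\Pi\boldsymbol\nu$. This gives $\|\Pi(\boldsymbol\mu-\boldsymbol\nu)\|\le4\eta+3Cs(\Pi)\log n$, a bound that is immediate if the two points coincide. Hence (3) holds for large $n$. □

**Proof of Lemma 2.** Write $R_{pq}=\sum_j\rho_je_j(p)e_j(q)$, where the $e_j$ form an orthonormal basis for $\|\cdot\|_m$. If $v=\sum_jv_je_j$, then $\|v\|_R^2=\sum_jv_j^2/\rho_j$. Also $\sum_j\rho_je_j(p)^2\le1$, and the largest eigenvalue $\rho_1$ is at most $\sum_pm_p$.

Put $S_j=\sum_pe_j(p)\bar X_p$, so that $v'\bar X=\sum_jv_jS_j$. Let $Z$ be an independent standard Gaussian vector. For $t\ge0$, define

$$
q_j=\frac{\rho_j}{1+t\sqrt{\rho_j}},\qquad
A_j=\Big(\frac{q_j}{1+q_j}\Big)^{1/2},\qquad
\sigma_j=\frac1{(1+q_j)^{1/2}},\qquad
U_j(t)=A_jS_j+\sigma_jZ_j .
$$

Differentiation in $t$ gives

$$
\dot q_j=-\frac{q_j^2}{\sqrt{\rho_j}},\qquad
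\dot A_j=-\frac{A_j^3}{2\sqrt{\rho_j}},\qquad
\dot U_j=\dot A_j\big(S_j-\sqrt{q_j}\,Z_j\big).
$$

We first bound the conditional mean of $\dot U$ given $U$. Let $\xi_p=(\sqrt{q_j}\,e_j(p))_j$, and note that $|\xi_p|\le1$. Adding one count at $p$ has the same effect on $U$ as replacing $Z$ by $Z+\xi_p$. A Poisson variable $N$ with mean $m$ satisfies $\mathrm E\{N\psi(N)\}=m\,\mathrm E\psi(N+1)$. Combining this identity with the Gaussian shift formula gives

$$
\mathrm E(\bar X_p\mid U)=m_p\,\mathrm E\big(e^{\xi_p\cdot Z-|\xi_p|^2/2}-1\mid U\big).
$$

Put $u=\sum_j\dot A_jv_je_j$. By orthonormality, $\sum_pm_pu(p)\,\xi_p\cdot Z=\sum_j\dot A_jv_j\sqrt{q_j}Z_j$. Therefore $\mathrm E(\sum_jv_j\dot U_j\mid U)=\mathrm E(F\mid U)$, where

$$
F=\sum_pm_pu(p)\big(e^{\xi_p\cdot Z-|\xi_p|^2/2}-1-\xi_p\cdot Z\big).
$$

Gaussian hypercontractivity (Nelson, 1973) states that $\|F\|_4^2\le\sum_i3^i\|F_i\|_2^2$, where $F_i$ is the Hermite component of $F$ of degree $i$. Here $F_0=F_1=0$, and for $i\ge2$,

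$$
\|F_i\|_2^2=\frac1{i!}\sum_{p,p'}m_pm_{p'}u(p)u(p')(\xi_p\cdot\xi_{p'})^i .
$$

Using $|\xi_p\cdot\xi_{p'}|\le1$ and $2|u(p)u(p')|\le u(p)^2+u(p')^2$, we obtain

$$
\|F\|_4^2\lesssim\|u\|_m^2\max_p\sum_{p'}m_{p'}(\xi_p\cdot\xi_{p'})^2
=\|u\|_m^2\max_p\sum_jq_j^2e_j(p)^2
\le\|u\|_m^2\,\frac{q_1^2}{\rho_1}.
$$

The last step uses that $q_j^2/\rho_j$ increases with $\rho_j$. So does $A_j$, which gives $\|u\|_m\le A_1^3\|v\|_R$. Changing variables from $t$ to $q_1$,

$$
\int_0^\infty\Big\|\mathrm E\Big(\sum_jv_j\dot U_j\Bigm|U\Big)\Big\|_4dt
\lesssim\|v\|_R\int_0^{\rho_1}\Big(\frac q{1+q}\Big)^{3/2}\frac{dq}q
\lesssim\|v\|_R\log(2+\rho_1). \tag{15}
$$

At $t=0$ we have $0\le1-A_j\le\sigma_j\le\min\{1,\rho_j^{-1/2}\}$. The array $\sum_j(1-A_j)v_je_j$ therefore has both its $m$-norm and its $R$-norm at most $\|v\|_R$. The $R$-norm bounds the maximum, so (5) gives

$$
\Big\|\sum_jv_j\{S_j-U_j(0)\}\Big\|_4\lesssim\|v\|_R. \tag{16}
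$$

By the chain rule, the laws of $U(t)$ solve the continuity equation with velocity $\beta_t(y)=\mathrm E\{\dot U(t)\mid U(t)=y\}$. We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It applies to a weakly continuous curve of probability measures on a finite time interval that solves the continuity equation, with a velocity that is square integrable over space and time for these measures. It states that the curve gives the marginals of a process whose absolutely continuous paths follow that velocity.

Let $\tilde U$ be such a process on $[0,t_1]$. Join it to $\bar X$ so that $(\bar X,\tilde U(0))$ has the law of $(\bar X,U(0))$. By (15), (16) and Minkowski's inequality,

$$
\Big\|\sum_jv_j\{S_j-\tilde U_j(t_1)\}\Big\|_4\lesssim\|v\|_R\log(2+\rho_1)\quad\text{for all }v .
$$

As $t_1\to\infty$, the laws of $(\bar X,\tilde U(t_1))$ are tight, and the second marginal tends to the standard Gaussian law. Any weak limit $(\bar X,\tilde Z)$ retains these bounds by Fatou's lemma. Taking $W_p=m_p\sum_je_j(p)\tilde Z_j$ completes the proof. □

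**Proof of Lemma 3.** We compare Bayes payoffs on a product of binary problems, as Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018) do. A quadratic payoff makes the comparison explicit.

Let $\Lambda_i$ and $\tilde\Lambda_i$ be the Poisson and Gaussian likelihood ratios of the second mean vector to the first in group $i$. Their moments of any fixed order are bounded under both vectors. With $\tilde u_p=2(\sqrt{1+u_p}-1)$, their second moments under the first vector are

$$
c_P=\exp\|u\|_m^2,\qquad c_G=\exp\|\tilde u\|_m^2 .
$$

For $u_p\in[-1/2,1]$, the difference $u_p^2-\tilde u_p^2$ has the sign of $u_p$ and is of order $|u_p|^3$. Hence $c_P-c_G\gtrsim\tau$.

Select the means by independent fair bits $\epsilon_i$. For an array of counts, define

$$
\Psi=\sum_{i=1}^J\{2\epsilon_i\Lambda_i-(1-\epsilon_i)\Lambda_i^2\}.
$$

We may assume $t=\tau\sqrt J\ge1$. Let $E$ be the event

$$
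\Psi\ge\frac{J(c_P+c_G)}4\quad\text{and}\quad\sum_i(1+\Lambda_i^4)\le Jt .
$$

For true Poisson counts, $\Psi$ has mean $Jc_P/2$ and variance $O(J)$. Chebyshev's and Markov's inequalities give $\mathrm P(E)\ge1-C/t$.

Now suppose that the counts are generated from $\boldsymbol Y$ by an arbitrary kernel. Given $\boldsymbol Y$ and these counts, the bits are independent with success probabilities $\tilde\Lambda_i/(1+\tilde\Lambda_i)$. The conditional mean of $\Psi$ is

$$
\sum_i\frac{2\Lambda_i\tilde\Lambda_i-\Lambda_i^2}{1+\tilde\Lambda_i}\le\sum_i\frac{\tilde\Lambda_i^2}{1+\tilde\Lambda_i}.
$$

The right side has mean $Jc_G/2$ and variance $O(J)$. Whenever the second condition in $E$ holds, the conditional variance of $\Psi$ is $O(Jt)$. Two applications of Chebyshev's inequality give $\mathrm P(E)\lesssim t/(J\tau^2)=1/t$.

The two joint laws of the bits and the counts are thus at total variation distance at least $1-C/t$. This distance is the average, over the bits, of the error of the kernel. The bound follows for kernels from the Gaussian model to the Poisson model.

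For the other direction, use the second mean vector as the reference. The relative changes become $-u_p/(1+u_p)\in[-1/2,0]$, so that now $c_G-c_P\gtrsim\tau$. Repeating the argument with the two models interchanged gives the result. □
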